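\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Safe Online Convex Optimization with Unknown Linear Constraints:\\ Optimal Tracking Regret and Optimal Dependence on the Safety Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization in $\R^d$ when every action must satisfy unknown linear constraints, observed through noise of level $R$. Chaudhary and Kalathil obtained regret $\tilde O(T^{2/3})$ against a fixed safe action. This was later improved to $\tilde O(d\sqrt T/\Delta^s)$, where $\Delta^s$ is the safety gap of a given baseline action. We let the safe comparator change $S-1$ times. For oblivious, fully observed costs, independent noise and $T\ge d^2$, we show that the minimax regret is
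\[
\min\Big\{T,\ \sqrt{ST}+\frac{dR\sqrt T}{\Delta^\star}+\frac{d^2R^2}{(\Delta^s)^2}\Big\}
\]
up to logarithmic factors, where $\Delta^\star\ge\Delta^s$ is the largest safety gap of any action. Thus changes of the comparator cost no more than with known constraints, and a poor baseline costs only an additive term. Our algorithm knows neither $S$ nor $\Delta^\star$, solves $O(\log^2T)$ convex programs per step, and satisfies the corresponding bound on every time interval.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a decision maker repeatedly commits to an action and then learns the convex cost of that step. In safe OCO, every action must also lie in a safe set, which the decision maker can discover only by taking noisy measurements at the actions it plays. Chaudhary and Kalathil \cite{CK} formulated this problem for linear constraints and a known safe baseline action. Their main theorem gives regret $\tilde O(T^{2/3})$ with no violation, with high probability. The rate has since been reduced to $\tilde O(\sqrt T)$ \cite{HCA,SY}.

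These guarantees have two weaknesses. First, they compare with one action over the whole horizon. In a power network, the physical limits stay fixed while prices, and hence the best operating point, keep changing. Restarting a static algorithm on each of $S$ segments multiplies its whole bound by $\sqrt S$, including the large cost of learning the constraints. Second, the bounds are inversely proportional to the safety gap of the baseline. A baseline near the boundary is then paid for throughout the run, even if much safer actions exist.

We remove both weaknesses and prove matching lower bounds.

\subsection{Related Work}

\paragraph{OCO in Changing Environments:} With a known feasible set, the static regret is $O(\sqrt T)$ \cite{Zin}. Tracking a comparator that switches goes back to \cite{HW}. Strongly adaptive methods \cite{DGS} have regret $\tilde O(\sqrt{|I|})$ on every interval $I$, and hence tracking regret $\tilde O(\sqrt{ST})$. We use their dyadic intervals and aggregation rule.

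\paragraph{OCO with Long Term Constraints:} The line of work begun in \cite{MJY} controls the accumulated violation. It permits individual unsafe actions, which we do not.

\paragraph{Safe Learning/Optimization:} The closest work is by Hutchinson, Chen and Alizadeh \cite{HCA}. They observe the whole cost function, as we do. Their static regret is $\tilde O(d\sqrt T/\Delta^s)$ with a nonconvex subroutine, and $\tilde O(d^{3/2}\sqrt T/\Delta^s)$ with convex projections. Sridharan and Yoo \cite{SY} obtain a $\sqrt T$ rate from regression and online learning oracles. Both papers make an action safe by shrinking it towards a safe point, and so do we. Chang et al.\ \cite{CCKS} bound dynamic regret by $\tilde O(T^{2/3}+T^{1/3}C_T)$, where $C_T$ is the path length of the minimizers. For safe linear bandits, gap-dependent lower bounds appear in \cite{PGB}, and randomly perturbed programs give regret $\tilde O(d^{3/2}\sqrt T)$ in \cite{GS}.

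The plan of first finding a better baseline is due to Zuo and Stradi \cite{ZS}, who study tabular constrained MDPs. In our notation their optimal rate is $\sqrt T/\Delta^\star+1/(\Delta^s\Delta^\star)$. Their constraints concern the expected cost of a randomized policy. Ours concern each action, and the optimal additive term turns out to be different.

\paragraph{Techniques:} We borrow perturbed leaders from \cite{KV}, perturbations shaped by the inverse Gram matrix from linear Thompson sampling \cite{AG}, and layers with separate data from \cite{Auer}. Estimation error is measured by Gaussian width as in \cite{WKJ}. Negative regret is used to cancel an estimation bias in, for example, \cite{LLWZ}. Two of our lower bounds use the hypercube method familiar from linear bandits \cite{LS}.

\subsection{Main Contributions}

We propose the Safe Online Layered Perturbed Leader (SO-LPL) algorithm and bound its regret on every family of disjoint intervals (Theorem \ref{thm:main}). The number of intervals, the best safety gap and the gap of the baseline appear in three separate terms. Theorem \ref{thm:lower} shows that each term is necessary. We also show that the exponent $2/3$ of \cite{CK} cannot be improved if a cost may depend on the current action (Proposition \ref{prop:react}).

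The main idea is to use the recent negative regret of a learner against a point $z$ as a confidence width at $z$. This width is convex in $z$. Wherever it is large, the learner has already gained enough to pay for being cautious. We run several layers of learners in parallel, each using the widths of the layer below, so that the costs of caution telescope on every interval.

\subsection{Notations}

We write $[M_1,M_2]$ for a range of integers when indexing, $a_+=\max\{a,0\}$, and $\|x\|_V=\sqrt{x^\top Vx}$. For a compact set $\C$, let $|v|_\C=\max_{x\in\C}|v^\top x|$. The letter $g$ denotes a standard Gaussian vector, and $\E_g$ averages over $g$ alone. The notation $\tilde O$ hides logarithmic factors.

\section{Safe Online Convex Optimization: Problem Formulation}

The safe set is $\X^s=\{x\in\X:Ax\le b\}$. The set $\X\subset\R^d$ and the vector $b\in\R^m$ are known. The matrix $A$, with rows $a_i^\top$, is not. At step $t$ the algorithm plays $x_t\in\X$, and then observes the function $f_t$ and the vector $y_t=Ax_t+w_t$. With probability at least $1-\delta$, all of $x_1,\dots,x_T$ must lie in $\X^s$.

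For disjoint intervals $I_1,\dots,I_S\subseteq[1,T]$, define
\[
\Reg(I_1,\dots,I_S)=\sum_{r=1}^S\Big(\sum_{t\in I_r}f_t(x_t)-\min_{u\in\X^s}\sum_{t\in I_r}f_t(u)\Big).
\]
The \emph{tracking regret} $\Reg_S(T)$ is the maximum of this quantity over partitions of $[1,T]$ into at most $S$ intervals. The regret studied in \cite{CK,HCA} is $\Reg_1(T)$.

\subsection{Model Assumptions}

\begin{assumption}[Cost Functions]\label{as:cost}
The functions $f_t$ are convex and $G$-Lipschitz on $\X$. They are arbitrary, but fixed before the interaction.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
The set $\X$ is convex and compact, $\|x\|\le L$ on $\X$, and $\|a_i\|\le L_A$ for all $i$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{as:noise}
The vectors $w_t$ are independent of each other and of the algorithm's random numbers. Each coordinate has mean zero and satisfies $\E e^{\theta w_{t,i}}\le e^{\theta^2R^2/2}$ for all $\theta\in\R$.
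\end{assumption}

\begin{assumption}[Safe Baseline Action]\label{as:base}
The algorithm is given $x^s\in\X$ and $b^s=Ax^s$, with $\Delta^s=\min_i(b_i-b_i^s)>0$.
\end{assumption}

The constants $G,L,L_A,R$ are known. The best safety gap
\[
\Delta^\star=\max_{x\in\X}\min_i\,(b_i-a_i^\top x)\ \ge\ \Delta^s
\]
is not known.

We also treat the \emph{adaptive model}, which relaxes Assumptions \ref{as:cost} and \ref{as:noise}. There $f_t$ may depend on everything that happened before step $t$. The noise $w_t$ need only be centered and sub-Gaussian conditionally on the past and on the algorithm's draws at step $t$. This model covers the setting of \cite{HCA}.

\section{Safe Online Layered Perturbed Leader (SO-LPL) Algorithm}

Put $D=2L$ and $\Delta=\Delta^s$. Translate $x^s$ to the origin, subtract $b^s$ from $b$ and from each $y_t$, and divide the costs by $GD$. Then $0\in\X$, $b\ge\Delta\one$, and $\X$ has diameter at most $D$. Each $f_t$ is $(1/D)$-Lipschitz, so it varies by at most $1$ on $\X$. We describe and analyze the algorithm in these units. Its parameters are
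\begin{gather*}
\kappa=\max\{2,DL_A/\Delta\},\qquad \ell=\log(16mdT^3\kappa^2/\delta),\qquad \lambda=\Big(\frac{\Delta}{dTL_A}\Big)^2,\qquad \beta=7R\sqrt\ell+\frac{2\Delta}{dT},\\
n_0=\big\lceil 88d\ell+(2^{13}d\ell\beta/\Delta)^2\big\rceil,\qquad J=\lceil\log_2\kappa\rceil,\qquad K=\lfloor\log_2T\rfloor+1,\qquad T_0=(J+K)n_0 .
\end{gather*}
Note that $\ell\ge\max\{4,J,K\}$. We have not optimized the constants.

There are $K$ layers. Layer $k$ has its own data set $\D^k$ and is played with probability $q_k=2^{k-1}/(2^K-1)$. Thus $q_{k+1}=2q_k$ and $q_1\le1/T$. Let $\I$ be the family of dyadic intervals $[T_0+i2^r+1,\,T_0+(i+1)2^r]$, with $i,r\ge0$, that are contained in $[T_0+1,T]$. It has at most $2T$ members, and each step lies in at most $K$ of them. There is one learner for each pair $(k,I)$ with $I\in\I$.

\begin{algorithm}[h]
\caption{SO-LPL (halted after step $T$)}
\begin{algorithmic}[1]
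\STATE \textbf{Safe exploration:} use $T_0$ steps to compute $\Z,x^\circ,\rho$ and to initialize $\D^1,\dots,\D^K$
\FOR{$t=T_0+1,\dots,T$}
\STATE Draw $g_t\sim N(0,I_d)$
\STATE Each learner $(k,I)$ with $t\in I$ forms its penalty \eqref{eq:pen} and its proposal $x_t^{k,I}$ by \eqref{eq:lead}--\eqref{eq:shrink}
\STATE Draw $k_t\sim q$ and $I_t\sim\pi_t^{k_t}$, and play $x_t=x_t^{k_t,I_t}$
\STATE Observe $f_t$ and $y_t$, and add $(x_t,y_t)$ to $\D^{k_t}$ only
\STATE In every layer, update the widths \eqref{eq:U} and the weights \eqref{eq:prod}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Safe Exploration}

A data set of pairs $(x_t,y_t)$ has Gram matrix $V=\lambda I_d+\sum x_tx_t^\top$ and estimates $\hat a_i=V^{-1}\sum x_ty_{t,i}$, which form the rows of $\hat A$. The violation and its estimate are
\[
h(x)=\max_i(a_i^\top x-b_i)_+,\qquad \hat h(x)=\max_i(\hat a_i^\top x-b_i)_+ .
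\]
Clearly $|\hat h(x)-h(x)|\le\max_i|(\hat a_i-a_i)^\top x|$. The following lemma takes the place of the usual confidence ellipsoid.

\begin{lemma}\label{lem:est}
Suppose a $\sigma$-field determines the actions in a data set and a seminorm $M$. Suppose that, conditionally on it, the noise vectors of this data set are independent, centered and $R$-sub-Gaussian in each coordinate. Then, with probability at least $1-me^{-\ell}$,
\[
M(\hat a_i-a_i)\le\beta\,\E_gM(V^{-1/2}g)\quad\text{for all }i.
\]
\end{lemma}

Exploration starts from $\C_1=\{x\in\X:\|x\|\le\Delta/L_A\}$ and has $J$ stages of $n_0$ steps. Stage $r$ begins with an empty data set. At each step it draws a fresh $g$ and plays a maximizer of $|x^\top V^{-1/2}g|$ over $\C_r$, where $V$ is the current Gram matrix of the stage. The final estimate $\hat A$ of the stage defines
\[
\C_{r+1}=\{x\in\X\cap2\C_r:\ \hat Ax\le b-\tfrac{\Delta}{4}\one\}.
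\]
Let $V^0,\hat a_i^0,\hat h^0$ be the final quantities of stage $J$. Set
\[
\C=\C_J,\qquad \Z=\X\cap2\C,\qquad \rho=\max_{x\in\C}\min_i\big(b_i-(\hat a_i^0)^\top x\big)-\frac\Delta8,\qquad \alpha=\frac{32\beta}{\rho},
\]
and let $x^\circ$ attain this maximum. Since $\C$ is convex and contains $0$, we always have $\rho\ge7\Delta/8$ and $x^\circ\in\C\subseteq\Z$.

Finally, the $n_0$ actions of stage $J$ are played $K$ more times. The $k$th repetition, with its new measurements, initializes $\D^k$. Hence the Gram matrix of every layer dominates $V^0$.

\begin{lemma}\label{lem:explore}
There is an event $\mathcal E_0$ of probability at least $1-(m+1)Te^{-\ell}$, determined by the $J$ stages, on which all exploration actions are safe and, if $T>T_0$:
\begin{itemize}
\item[(a)] $\X^s\subseteq\Z$, and $|\hat h^0-h|\le\Delta/4$ on $\Z$;
\item[(b)] $Ax^\circ\le b-\rho\one$ and $\rho\ge\Delta^\star/2$;
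\item[(c)] $\beta\,\E_g|(V^0)^{-1/2}g|_\C\le\Delta/(512\sqrt\ell)$.
\end{itemize}
\end{lemma}

\subsection{Perturbed Leaders}

Fix a learner $(k,I)$ and number the steps of $I$ by $j=1,\dots,|I|$. In this local time, $f_j$ and $g_j$ are the cost and the Gaussian draw of the $j$th step. The Gram matrix of $\D^k$ is $V_j$ just before that step and $V_{j+1}$ just after it. The data set includes all earlier data of the layer, also those from before $I$.

Before step $j$ the learner is given a convex penalty $p_j:\Z\to[0,\infty)$, specified below. Define
\[
\Lambda_j=\frac{j(j+1)}2,\qquad \xi_j=\alpha V_j^{-1/2}g_j,\qquad W_j(z)=\sum_{i=1}^ji\Big(f_i(z)+2p_i(z)+\frac{\|z\|^2}{D^2\sqrt i}\Big).
\]
The learner solves two convex programs, neither of which involves $f_j$:
\begin{equation}\label{eq:lead}
v_j^\pm=\min_{z\in\Z}\big\{(W_j-jf_j)(z)\mp\Lambda_j\xi_j^\top z\big\}.
\end{equation}
Let $z_j^\pm$ be the minimizers. The learner takes $z_j=z_j^\pm$ with probability proportional to $\exp(-v_j^\pm/j^{3/2})$, and proposes
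\begin{equation}\label{eq:shrink}
x_j^{k,I}=x^\circ+\frac{z_j-x^\circ}{1+p_j(z_j)}\in\Z .
\end{equation}
Its bonus is $B_j=\min\{1,|\xi_j^\top x_j^{k,I}|\}$, and its score is $Y_j=f_j(x_j^{k,I})-B_j$. All scores of one step lie within distance $1$ of $\min_\X f_j$.

\subsection{Conservative Estimation of the Violation}

After its $j$th step, the learner forms the convex function
\begin{equation}\label{eq:U}
U_j(z)=\frac1{\Lambda_j}\sum_{i=1}^ji\Big(f_i(z)+2p_i(z)+\frac{\|z\|^2/D^2+3\sqrt\ell}{\sqrt i}-Y_i\Big).
\end{equation}
Up to a term of order $\sqrt{\ell/j}$, this is a weighted average of the amounts by which the learner has beaten $z$. It dominates the perturbation in the following sense.

\begin{lemma}\label{lem:width}
On $\mathcal E_0$, outside an event of probability $T^3e^{-\ell}$, every learner satisfies
\begin{equation}\label{eq:width}
\E_g\min_{z\in\Z}\big\{U_j(z)-\alpha|z^\top V_{j+1}^{-1/2}g|\big\}>0\qquad\text{for all }j\le|I|.
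\end{equation}
In particular, $U_j>0$ on $\Z$.
\end{lemma}

We therefore pass $U_j$ to the next layer as a confidence width. Let $\hat h_j^k$ be the estimated violation computed from $\D^k$ just before the $j$th step of $I$. The penalty of learner $(k,I)$ is
\begin{equation}\label{eq:pen}
p_j^{k,I}=\begin{cases}(\hat h^0+\Delta/4)/\rho,&k=1\text{ or }j=1,\\[2pt] \hat h_j^{k-1}/\rho+\big(U_{j-1}^{k-1,I}\big)_+/16,&\text{otherwise.}\end{cases}
\end{equation}
No layer uses its own measurements, so Lemma \ref{lem:est} applies to each of them.

\begin{lemma}\label{lem:valid}
Outside a further event of probability $mT^3e^{-\ell}$, all proposals are safe. Moreover, for every $u\in\X^s$, we have $p_j^{k,I}(u)\le1$ in the first case of \eqref{eq:pen}, and $p_j^{k,I}(u)\le U_{j-1}^{k-1,I}(u)/8$ in the second.
\end{lemma}

\subsection{Aggregation}

We return to global time and write $B_t^{k,I}$ and $Y_t^{k,I}$ for bonuses and scores. Each layer combines its learners as in \cite{DGS}. Let $\eta_I=\min\{1/2,\sqrt{\ell/|I|}\}$, and start from weights $P^{k,I}=1$. At step $t$, let $\pi_t^k(I)$ be proportional to $\eta_IP^{k,I}$ over the intervals $I\ni t$. After the step, update these intervals by
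\begin{equation}\label{eq:prod}
P^{k,I}\leftarrow P^{k,I}\Big(1+\frac{\eta_I}2\big(\bar Y_t^k-Y_t^{k,I}\big)\Big),\qquad\text{where }\bar Y_t^k=\sum_{I'\ni t}\pi_t^k(I')Y_t^{k,I'} .
\end{equation}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following properties.

(i) Let Assumptions \ref{as:cost}--\ref{as:base} hold. With probability at least $1-\delta$, SO-LPL plays $x_t\in\X^s$ for all $t\in[1,T]$, and, simultaneously for all $S$ and all disjoint intervals $I_1,\dots,I_S\subseteq[1,T]$,
\[
\Reg(I_1,\dots,I_S)\le cGL\left[\sqrt{\ell SN}+\ell^2\,\frac{dR\sqrt N}{\Delta^\star}+\ell^4\Big(d+\frac{d^2R^2}{(\Delta^s)^2}\Big)\right],\qquad N=\sum_{r=1}^S|I_r| .
\]

(ii) In the adaptive model the same holds, with $R$ replaced by $R\sqrt d$ in the algorithm and in the bound.
\end{theorem}

\begin{remark}[Comparison]
Take $S=1$ and $N=T$. Since $\min\{T,x^2\}\le x\sqrt T$, part (i) is never worse, up to logarithms, than the $d\sqrt T/\Delta^s$ bound of \cite{HCA}. Likewise part (ii) is never worse than their efficient bound. In both cases the leading term is smaller by the factor $\Delta^\star/\Delta^s$, which can be arbitrarily large. The order of the bound in (i) does not change if the comparator switches up to $(dR/\Delta^\star)^2$ times. Part (i) does assume independent noise and oblivious costs, which \cite{CK,HCA} do not. Both parts use the whole function $f_t$, as in \cite{HCA}, whereas \cite{CK} uses one gradient.
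\end{remark}

\begin{remark}[Computation]
An exploration step solves two linear optimization problems, and a later step solves at most $2K^2$ convex programs. Each feasible set is the intersection of $\X$, a ball and at most $mJ$ half-spaces. By recursion on $(k,j)$, an objective can be evaluated with $O(T)$ cost evaluations and $O(KTmd)$ arithmetic operations. As in \cite{CK,HCA}, we take convex programs to be solved exactly.
\end{remark}

\begin{remark}[Drifting costs]
Let $\mathcal V=\sum_{t\ge2}\max_\X|f_t-f_{t-1}|$. Split $[1,T]$ into $S$ nearly equal intervals, and on each compare with the safe minimizer of its first cost. This loses at most $2\lceil T/S\rceil\mathcal V$ against the per-step safe minimizers. Optimizing $S$, as in \cite{ZYJZ}, bounds the regret against those minimizers by the static bound plus $\tilde O((GLT)^{2/3}\mathcal V^{1/3})$. We do not claim to improve the path-length bound of \cite{CCKS}.
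\end{remark}

\section{Regret Analysis}

Let $B_t$ and $Y_t=f_t(x_t)-B_t$ be the bonus and score of the learner played at step $t$. For $I\in\I$ and $u\in\X^s$,
\begin{equation}\label{eq:dec}
\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)=\underbrace{\sum_{t\in I}B_t}_{\text{Term I}}+\underbrace{\sum_{t\in I}\Big(Y_t-\sum_kq_kY_t^{k,I}\Big)}_{\text{Term II}}+\underbrace{\sum_kq_k\sum_{t\in I}\big(Y_t^{k,I}-f_t(u)\big)}_{\text{Term III}} .
\end{equation}
Term I is the price of learning the constraints. Term II is the price of not knowing the interval. Term III is the regret of the learners, including the cost of their conservative penalties.

\subsection{Regret of Term I}

The data sets are never reset. We can therefore bound this term over all the intervals at once, with no dependence on their number.

\begin{proposition}\label{prop:one}
With probability at least $1-Te^{-\ell}$, every set $\mathcal T\subseteq[T_0+1,T]$ satisfies
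\[
\sum_{t\in\mathcal T}B_t\le2d\ell^2+3\alpha d\ell^{3/2}\sqrt{|\mathcal T|}.
\]
\end{proposition}

\subsection{Regret of Term II}

This term is handled by the argument of \cite{DGS} and a concentration inequality.

\begin{proposition}\label{prop:two}
With probability at least $1-2Te^{-\ell}$, Term II is at most $6\sqrt{\ell|I|}$ for every $I\in\I$.
\end{proposition}

\subsection{Regret of Term III}

Because the weights in \eqref{eq:U} increase, the regret of layer $k$ contains the negative term $-\frac12\sum_jU_j^{k,I}(u)$. This cancels the penalty that layer $k+1$ places on $u$. What remains depends on the dimension, the noise and the margins at most through $\ell$.

\begin{proposition}\label{prop:three}
Whenever the conclusions of Lemmas \ref{lem:explore}--\ref{lem:valid} hold, Term III is at most $9\sqrt{\ell|I|}$ for every $I\in\I$ and $u\in\X^s$.
\end{proposition}

Theorem \ref{thm:main} follows by cutting each interval into dyadic pieces and adding the three bounds.

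\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is a universal $c'>0$ with the following property. Let $d\ge2$, $1\le S\le T$, $R>0$ and $0<\Delta\le\bar\Delta$. Consider instances that satisfy Assumptions \ref{as:cost}--\ref{as:base} with one constraint, linear costs, $N(0,R^2)$ noise, $G=1$, $L=\sqrt2$, $L_A=9\bar\Delta$, $\Delta^s\ge\Delta$ and $\Delta^\star\ge\bar\Delta$. For every algorithm there is such an instance on which, with probability at least $1/32$, either some action is unsafe or
\[
\Reg_S(T)\ge c'\min\Big\{T,\ \sqrt{ST}+\frac{dR\sqrt T}{\bar\Delta}+\frac{d^2R^2}{\Delta^2}\Big\}.
\]
\end{theorem}

The regret never exceeds $2GLT$, and $d\le\sqrt{ST}$ once $T\ge d^2$. So Theorem \ref{thm:main}(i) is minimax optimal up to logarithmic factors for $T\ge d^2$ and $\delta<1/32$.

The analysis of \cite{CK} remains valid if $f_t$ is chosen after seeing $x_t$. Any improvement of their exponent must exclude such costs.

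\begin{proposition}\label{prop:react}
Suppose $f_t$ may depend on $x_t$. For every algorithm there is an instance with $d=2$, $m=1$, $R=1$, $\Delta^s=1/2$, $G=L=L_A=\sqrt2$ and linear costs on which, with probability at least $1/4$, either some action is unsafe or $\Reg_1(T)\ge T^{2/3}/2$.
\end{proposition}

\section{Conclusion}

For oblivious costs and independent noise, we determined the minimax tracking regret of safe OCO with unknown linear constraints, up to logarithmic factors. It is the sum of the tracking regret for known constraints, a learning cost governed by the best safety gap, and a one-time cost governed by the baseline. We do not know whether the same rate is attainable from one gradient per step, or with convex programs in the adaptive model.

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
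\bibitem{AG} S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CCKS} T.-J. Chang, S. Chaudhary, D. Kalathil, S. Shahrampour. Dynamic regret analysis of safe distributed online optimization for convex and non-convex problems. TMLR, 2023.
\bibitem{CK} S. Chaudhary, D. Kalathil. Safe online convex optimization with unknown linear safety constraints. AAAI, 2022. arXiv:2111.07430.
\bibitem{DGS} A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
\bibitem{GS} A. Gangrade, V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043.
\bibitem{vH} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
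\bibitem{HW} M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
\bibitem{HCA} S. Hutchinson, T. Chen, M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. AISTATS, 2025. arXiv:2403.05786.
\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
\bibitem{LS} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge, 2020.
\bibitem{LLWZ} C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
\bibitem{MJY} M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.
\bibitem{PGB} A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016.
\bibitem{SS} M. Shaked, J. G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
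\bibitem{SY} K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. ICML, 2025. arXiv:2403.04033.
\bibitem{WKJ} A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{ZYJZ} L. Zhang, T. Yang, R. Jin, Z.-H. Zhou. Dynamic regret of strongly adaptive methods. ICML, 2018.
\bibitem{Zh} Y. Zhang. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{ZS} Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries}

\textbf{(P1)} Let a data set have actions $x_1,\dots,x_n$ with $n\le T$, and let $V_j$ be its Gram matrix before $x_j$ is added. By \cite[Lemmas 10 and 11]{APS},
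\[
\sum_{j=1}^n\min\{1,\|x_j\|^2_{V_j^{-1}}\}\le2\log\frac{\det V_{n+1}}{\lambda^d}\le2d\log\Big(1+\frac{TD^2}{d\lambda}\Big)\le2d\ell .
\]

\noindent\textbf{(P2)} The expectation of a convex function under $N(0,Q)$ is nondecreasing in $Q$ for the semidefinite order. To see this, add an independent Gaussian vector and apply Jensen's inequality.

\medskip\noindent\textbf{(P3)} Let $M$ be a seminorm and $\mu=\E M(g)$. Writing $M$ as a maximum of functions $|y^\top\cdot|$ and using $\E|y^\top g|=\sqrt{2/\pi}\|y\|$ shows that $M$ is $\sqrt{\pi/2}\,\mu$-Lipschitz. The Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.5]{BLM} then give
\[
\E M(g)^2\le(1+\pi/2)\mu^2,\qquad \E e^{\theta M(g)}\le\exp(\theta\mu+\pi\theta^2\mu^2/4).
\]

\noindent\textbf{(P4)} If $w\in\R^n$ has independent, centered, $R$-sub-Gaussian coordinates, then $\E F(w)\le\E F(3Rg)$ for every convex $F$. More general and sharper forms are known \cite{vH,Zh}, and we include a short proof of this one.

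By replacing one coordinate at a time and rescaling, we may take $n=R=1$. For centered variables it suffices to show $\E(w-s)_+\le\E(3g-s)_+$ for all $s$ \cite[Theorem 3.A.1]{SS}. The case $s<0$ follows from the case $s>0$ applied to $-w$. Use $x_+\le e^{\theta x-1}/\theta$ with $\theta=\max\{1,s\}$. For $0\le s\le1$,
\[
\E(w-s)_+\le e^{-1/2}\le3/\sqrt{2\pi}-1/2\le\E\big[(3g-s)1\{g>0\}\big]\le\E(3g-s)_+ .
\]
For $s\ge1$ we get $\E(w-s)_+\le e^{-1-s^2/2}$. This is smaller than
\[
\E(3g-s)_+=\frac3{\sqrt{2\pi}}\int_0^\infty ve^{-(v+s/3)^2/2}\,dv\ge\frac{3}{2\sqrt{2\pi}}e^{-s^2/9}.
\]

\subsection{Proof of Lemma \ref{lem:est}}

Condition on the $\sigma$-field and fix $i$. Let the rows of $X$ be the actions, let $w$ list the $i$th noise coordinates, and put $H=V^{-1/2}X^\top$. Then $HH^\top\preceq I_d$ and
\[
\hat a_i-a_i=V^{-1/2}\big(Hw-\lambda V^{-1/2}a_i\big).
\]
Let $M'(v)=M(V^{-1/2}v)$ and $\mu=\E M'(g)$. For $\theta>0$, (P4) and (P2) give $\E e^{\theta M'(Hw)}\le\E e^{3R\theta M'(g)}$. By (P3) and Chernoff's bound, with probability at least $1-e^{-\ell}$,
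\[
M'(Hw)\le3R\mu(1+\sqrt{\pi\ell})\le7R\sqrt\ell\,\mu .
\]
Also $\|\lambda V^{-1/2}a_i\|\le\sqrt\lambda L_A=\Delta/(dT)$, so (P3) gives $M'(\lambda V^{-1/2}a_i)\le2\mu\Delta/(dT)$. Add the two bounds and take a union bound over $i$. \qed

\subsection{Proof of Lemma \ref{lem:explore}}

\emph{One stage.} Consider a stage $r$ that is completed by time $T$. Let $V_j$ be its Gram matrices and $\omega_j=\E_g|V_j^{-1/2}g|_{\C_r}$. By (P2), $\omega_j\ge\omega:=\omega_{n_0+1}$. By the choice of $x_j$ and Cauchy--Schwarz,
\[
\|x_j\|_{V_j^{-1}}\ge Z_j:=|V_j^{-1/2}g_j|_{\C_r}/\|g_j\| .
\]
Given the past, $Z_j$ is independent of $\|g_j\|$. Hence $\E Z_j\ge\omega_j/\sqrt d$ and, by (P3), $\E Z_j^2\le(1+\pi/2)\omega_j^2/d$. By the Paley--Zygmund inequality, $Z_j\ge\omega_j/(2\sqrt d)$ with conditional probability at least $1/11$. By Chernoff's bound this happens at least $n_0/22$ times, except with probability $e^{-n_0/88}\le e^{-\ell}$. Then (P1) gives
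\[
\frac{n_0}{22}\min\Big\{1,\frac{\omega^2}{4d}\Big\}\le2d\ell .
\]
Since $n_0\ge88d\ell$, we get $\omega^2\le176d^2\ell/n_0$, and so $\beta\omega\le\Delta/(512\sqrt\ell)$. For $r=J$ this is (c).

The set $\C_r$ and the actions of the stage depend only on earlier stages and on the Gaussian draws. Lemma \ref{lem:est} therefore gives, except with probability $me^{-\ell}$,
\begin{equation}\label{eq:stage}
|\hat a_i-a_i|_{\C_r}\le\beta\omega\le\Delta/8\quad\text{for all }i.
\end{equation}
Let $\mathcal E_0$ be the event that these bounds hold for all completed stages, of which there are at most $T$.

\emph{Safety.} The set $\C_1$ is safe because $a_i^\top x\le\Delta\le b_i$ on it. By \eqref{eq:stage}, the estimation error on $2\C_r$ is at most $\Delta/4$, so $\C_{r+1}$ is safe too.

\emph{Growth.} We claim that $\theta_r\X^s\subseteq\C_r$ for $\theta_r=\min\{2^{r-1}/\kappa,1/2\}$. For $r=1$ this follows from $D/\kappa\le\Delta/L_A$. Suppose it holds for $r$, and let $x\in\theta_{r+1}\X^s$. Then $x\in\X\cap2\C_r$ and $Ax\le b/2\le b-\frac\Delta2\one$. So $\hat Ax\le b-\frac\Delta4\one$, that is, $x\in\C_{r+1}$. Since $\theta_J=1/2$, we get $\X^s\subseteq\Z$. Together with \eqref{eq:stage}, this proves (a).

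\emph{The new baseline.} By \eqref{eq:stage}, $Ax^\circ\le b-\rho\one$. If $x^\dagger$ attains $\Delta^\star$, then $x^\dagger/2$ lies in $\C$ and has safety gap at least $(\Delta^\star+\Delta)/2$. So $\rho\ge(\Delta^\star+\Delta)/2-\Delta/4\ge\Delta^\star/2$, which proves (b). \qed

\subsection{Proof of Lemma \ref{lem:width}}

Condition on an exploration phase in $\mathcal E_0$ and fix a learner. Let $\E_j$ denote expectation given $f_j$ and everything before the draws of step $j$. The objects $W_j$, $W_{j-1}$ and $V_j$ are fixed under this conditioning.

\emph{Step 1: from the proposal to the leader.} Write $x=x_j^{k,I}$, $p=p_j(z_j)$ and $Q=3|\xi_j|_\C$. By \eqref{eq:shrink}, $z_j-x=\frac p{1+p}(z_j-x^\circ)$, so $f_j(x)\le f_j(z_j)+p$. Since $z_j,x\in2\C$ and $x^\circ\in\C$, both $|\xi_j^\top(z_j-x^\circ)|$ and $|\xi_j^\top x|$ are at most $Q$. Hence
\[
|\xi_j^\top z_j|\le|\xi_j^\top x|+p+(Q-1)_+\le B_j+p+2(Q-1)_+ .
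\]
By $V_j\succeq V^0$, (P2), Lemma \ref{lem:explore}(c) and $\rho\ge7\Delta/8$, we have $\E_jQ\le1/(4\sqrt\ell)$. Then (P3) gives
\[
\E_j(Q-1)_+\le\E_je^{2\ell(Q-1)}\le\exp\big(\sqrt\ell/2+\pi\ell/16-2\ell\big)\le e^{-\ell}.
\]
Therefore
\begin{equation}\label{eq:s1}
\E_jY_j\le\E_j\big[f_j(z_j)+2p_j(z_j)-|\xi_j^\top z_j|\big]+2e^{-\ell}.
\end{equation}

\emph{Step 2: a potential.} For a pair $v=(v^+,v^-)$, let
\[
\mathrm{sm}_\gamma(v)=-\gamma\log\tfrac12\big(e^{-v^+/\gamma}+e^{-v^-/\gamma}\big).
\]
This function is concave in $v$, nondecreasing in $v^+$, $v^-$ and $\gamma$, and at most $\min\{v^+,v^-\}+\gamma\log2$. Let $\sigma$ be a random sign with probabilities proportional to $e^{-v^\pm/\gamma}$. For any pair $a$, Hoeffding's lemma and Jensen's inequality give
\begin{equation}\label{eq:sm}
\E_\sigma a^\sigma-\frac{(a^+-a^-)^2}{8\gamma}\le\mathrm{sm}_\gamma(v+a)-\mathrm{sm}_\gamma(v)\le\E_\sigma a^\sigma .
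\end{equation}
Define $\phi_0=\Psi_0=0$ and
\[
\phi_j(\xi)=\min_{z\in\Z}\{W_j(z)-\Lambda_j\xi^\top z\},\qquad \Psi_j(\xi)=\mathrm{sm}_{j^{3/2}}\big(\phi_j(\xi),\phi_j(-\xi)\big).
\]
Both functions are concave in $\xi$. Evaluating the objective of $\phi_{j-1}$ at $z_j^\pm$ gives
\[
\phi_{j-1}(\pm\xi_j)\le v_j^\pm-j\big(2p_j(z_j^\pm)\mp\xi_j^\top z_j^\pm\big).
\]
Let $\Gamma_j=\sum_{i\le j}\sqrt i\ge\frac23j^{3/2}$. By strong convexity, the objective in \eqref{eq:lead} at a point $z$ is at least $v_j^\pm+\Gamma_j\|z-z_j^\pm\|^2/D^2$. Since $f_j$ is $(1/D)$-Lipschitz,
\[
\phi_j(\pm\xi_j)\ge v_j^\pm+jf_j(z_j^\pm)+\min_{s\ge0}(\Gamma_js^2-js)\ge v_j^\pm+jf_j(z_j^\pm)-\tfrac38\sqrt j .
\]
Apply \eqref{eq:sm} with $v=v_j$ and $\gamma=j^{3/2}$ to these two displays. Use monotonicity in $\gamma$ for the first, and $|f_j(z_j^+)-f_j(z_j^-)|\le1$ for the second. Subtracting the results gives
\begin{equation}\label{eq:s2}
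j\,\E_\sigma\big[f_j(z_j^\sigma)+2p_j(z_j^\sigma)-\sigma\xi_j^\top z_j^\sigma\big]\le\Psi_j(\xi_j)-\Psi_{j-1}(\xi_j)+\tfrac12\sqrt j .
\end{equation}
Here $\sigma$ has the same law as the sign drawn by the learner.

\emph{Step 3: summation.} Let $\Phi_j(V)=\E_g\Psi_j(\alpha V^{-1/2}g)$. Since $\Psi_j$ is concave and $V_{j+1}\succeq V_j$, (P2) gives $\Phi_j(V_j)\le\Phi_j(V_{j+1})$. With \eqref{eq:s1} and \eqref{eq:s2}, this yields
\[
j\,\E_jY_j\le\Phi_j(V_{j+1})-\Phi_{j-1}(V_j)+\tfrac12\sqrt j+2je^{-\ell}.
\]
The potentials telescope, and $2je^{-\ell}\le\sqrt j/32$. Each $Y_i$ lies in an interval of length $2$ that is fixed under $\E_i$. By the Azuma--Hoeffding inequality, except with probability $e^{-\ell}$,
\[
\sum_{i\le j}i(Y_i-\E_iY_i)\le\sqrt{2\ell}\,j^{3/2}.
\]
Using the upper bound on $\mathrm{sm}_\gamma$ and $j^{3/2}\le\frac32\Gamma_j$, we conclude that
\[
\sum_{i\le j}iY_i\le\E_g\min_{z\in\Z}\big\{W_j(z)-\Lambda_j\alpha|z^\top V_{j+1}^{-1/2}g|\big\}+\Big(\frac{17}{32}+\frac32\log2+\frac32\sqrt{2\ell}\Big)\Gamma_j .
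\]
The coefficient of $\Gamma_j$ is strictly less than $3\sqrt\ell$, because $\ell\ge4$. Since $\Lambda_jU_j=W_j+3\sqrt\ell\,\Gamma_j-\sum_{i\le j}iY_i$, this is \eqref{eq:width}. A union bound over the at most $K^2T\le T^3$ triples $(k,I,j)$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:valid}}

\emph{Independence.} Draw all the algorithm's random numbers in advance. These are the Gaussian vectors, the layers $k_t$, and uniform variables used to sample signs and intervals. They determine which time steps belong to each $\D^k$. Let $\mathcal G_k$ be generated by these numbers, the noise of the $J$ stages, and all the noise in $\D^1,\dots,\D^{k-1}$.

The computations of layer $k$ use only the costs, the random numbers, the output of the $J$ stages, the past actions in $\D^k$, and the estimates and widths of layer $k-1$. The costs are fixed. By induction on the layer and on time, $\mathcal G_k$ therefore determines all proposals, weights and widths of layer $k$, and all actions in $\D^k$. By Assumption \ref{as:noise}, the noise vectors in $\D^k$ are still independent, centered and $R$-sub-Gaussian given $\mathcal G_k$.

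\emph{A seminorm.} Fix a learner $(k,I)$ and $j<|I|$, and let $\xi=\alpha V_{j+1}^{-1/2}g$. When \eqref{eq:width} holds, define
\[
M(v)=\max_{z\in\Z}\frac{|v^\top z|}{U_j(z)} .
\]
Otherwise let $M=0$. This seminorm is determined by $\mathcal G_k$.

Suppose \eqref{eq:width} holds. Put $\mu=\min_\Z U_j>0$ and $F(\xi)=\mu+\max_{z\in\Z}\{|\xi^\top z|-U_j(z)\}$. Then $F\ge0$ and $\E_gF(\xi)\le\mu$. For every $z\in\Z$,
\[
|\xi^\top z|\le U_j(z)+F(\xi)\le U_j(z)\big(1+F(\xi)/\mu\big).
\]
So $\E_gM(\xi)\le2$. By Lemma \ref{lem:est}, except with probability $me^{-\ell}$, the estimates from $\D^k$ before step $j+1$ satisfy $M(\hat a_i-a_i)\le2\beta/\alpha=\rho/16$ for all $i$. A union bound over the at most $T^3$ triples gives
\begin{equation}\label{eq:conf}
|\hat h_{j+1}^k(z)-h(z)|\le\frac\rho{16}\,U_j^{k,I}(z)\qquad\text{for all }z\in\Z\text{ and all }k,\ I,\ j<|I| .
\end{equation}

\emph{Conclusion.} By \eqref{eq:conf} and Lemma \ref{lem:explore}(a), every penalty is at least $h/\rho$ on $\Z$. By Lemma \ref{lem:explore}(b), a proposal $x$ with $p=p_j(z_j)$ then satisfies
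\[
Ax=\frac{pAx^\circ+Az_j}{1+p}\le b+\frac{h(z_j)-p\rho}{1+p}\,\one\le b .
\]
Finally, let $u\in\X^s\subseteq\Z$, so that $h(u)=0$. In the first case of \eqref{eq:pen}, the penalty at $u$ is at most $\Delta/(2\rho)\le1$. In the second case, \eqref{eq:conf} bounds it by $U_{j-1}^{k-1,I}(u)/8$. \qed

\subsection{Proof of Propositions \ref{prop:one}, \ref{prop:two} and \ref{prop:three}}

\begin{proof}[Proof of Proposition \ref{prop:one}]
By Gaussian concentration, except with probability $Te^{-\ell}$, we have $\|g_t\|\le\sqrt d+\sqrt{2\ell}\le2\sqrt{d\ell}$ for all $t$. Let $s_t=\min\{1,\|x_t\|_{V^{-1}}\}$, where $V$ is the Gram matrix of $\D^{k_t}$ before step $t$. Considering the cases $s_t=1$ and $s_t<1$ shows that $B_t\le s_t^2+2\alpha\sqrt{d\ell}\,s_t$. Applying (P1) to each layer gives $\sum_ts_t^2\le2Kd\ell\le2d\ell^2$. The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
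Fix $k$. By the definition of $\pi_t^k$, the update \eqref{eq:prod} preserves $\sum_{I\in\I}P^{k,I}$. The weights stay positive, so each is at most $2T\le e^\ell$.

Fix $I$ and let $n=|I|$ and $r_t=(\bar Y_t^k-Y_t^{k,I})/2$, so that $|r_t|\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_{t\in I}r_t\le\ell/\eta_I+\eta_In$. For $n\ge4\ell$ this equals $2\sqrt{\ell n}$. For $n<4\ell$ the sum is at most $n\le2\sqrt{\ell n}$. Thus
\[
\sum_{t\in I}(\bar Y_t^k-Y_t^{k,I})\le4\sqrt{\ell n}.
\]
Given the past, $f_t$ and the proposals of step $t$, the mean of $Y_t$ is $\sum_kq_k\bar Y_t^k$. By the Azuma--Hoeffding inequality, $\sum_{t\in I}(Y_t-\sum_kq_k\bar Y_t^k)\le\sqrt{2\ell n}$ except with probability $e^{-\ell}$. Add the two bounds and take a union bound over $\I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Let $n=|I|$, use local time, and evaluate all functions at $u$. By \eqref{eq:U}, each layer satisfies
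\[
\frac{j+1}2U_j-\frac{j-1}2U_{j-1}=f_j+2p_j+\frac{\|u\|^2/D^2+3\sqrt\ell}{\sqrt j}-Y_j ,
\]
where $U_0=0$. The left sides sum to $\frac{n+1}2U_n+\frac12\sum_{j<n}U_j$. Since $U_n>0$ and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$,
\begin{equation}\label{eq:layer}
\sum_{j=1}^n\big(Y_j^{k,I}-f_j\big)\le2\sum_{j=1}^np_j^{k,I}-\frac12\sum_{j<n}U_j^{k,I}+7\sqrt{\ell n}.
\end{equation}
By Lemma \ref{lem:valid}, $2q_1\sum_jp_j^{1,I}\le2q_1n\le2$. For $k\ge2$, the same lemma and $q_k=2q_{k-1}$ give
\[
2q_k\sum_{j=1}^np_j^{k,I}\le2q_k+\frac{q_{k-1}}2\sum_{j<n}U_j^{k-1,I}.
\]
Multiply \eqref{eq:layer} by $q_k$ and sum over $k$. The widths of layers $1,\dots,K-1$ cancel, and those of layer $K$ enter with a negative sign. Term III is therefore at most $4+7\sqrt{\ell n}\le9\sqrt{\ell n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(i) The failure probabilities in Lemmas \ref{lem:explore}--\ref{lem:valid} and Propositions \ref{prop:one} and \ref{prop:two} add up to at most $7mT^3e^{-\ell}\le\delta$. Outside these events, all actions are safe by Lemmas \ref{lem:explore} and \ref{lem:valid}.

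The steps $t\le T_0$ contribute at most $T_0$ to the normalized regret. The rest of each $I_r$ is a disjoint union of members of $\I$, with at most two of each length. The square roots of their lengths sum to at most $2\sqrt{|I_r|}/(1-2^{-1/2})\le7\sqrt{|I_r|}$.

Apply \eqref{eq:dec} to each piece, with $u$ the best safe action for $I_r$. Use Propositions \ref{prop:two} and \ref{prop:three} on each piece, and Proposition \ref{prop:one} once on the union of all pieces. Since $\sum_r\sqrt{|I_r|}\le\sqrt{SN}$, the regret in the original units satisfies
\[
\frac{\Reg(I_1,\dots,I_S)}{2GL}\le T_0+105\sqrt{\ell SN}+2d\ell^2+3\alpha d\ell^{3/2}\sqrt N .
\]
It remains to substitute
\[
T_0\le2\ell n_0=O\Big(\ell^4\Big(d+\frac{d^2R^2}{\Delta^2}\Big)\Big),\qquad \alpha\le\frac{64\beta}{\Delta^\star}\le\frac{448R\sqrt\ell}{\Delta^\star}+\frac{128}{dT}.
\]

(ii) Independence of the noise and obliviousness of the costs were used only to invoke Lemma \ref{lem:est}. In the adaptive model we use \cite[Theorem 2]{APS} instead. It applies to each data set, because membership in the data set is decided before the noise is drawn. For each row it states that, with probability at least $1-e^{-\ell}$, at all times
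\[
\|\hat a_i-a_i\|_V\le R\sqrt{\log(\det V/\lambda^d)+2\ell}+\sqrt\lambda L_A .
\]
By (P1), the right side is at most $R\sqrt{3d\ell}+\Delta/(dT)$. By (P3), every seminorm satisfies $M(v)\le\sqrt{\pi/2}\,\|v\|_V\,\E_gM(V^{-1/2}g)$. So, once $R$ is replaced by $R\sqrt d$ in $\beta$, the conclusion of Lemma \ref{lem:est} holds for all seminorms at once. The rest of the proof is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Proposition \ref{prop:react}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat each of the three terms separately, capped at $T$. For each we give a random instance with $x^s=0$. Averaging then yields a fixed instance.

\emph{First term.} This argument is standard. Let $\X$ be the segment between $-e_1$ and $e_1$, and let $A=0$ and $b=\bar\Delta$. Take $S$ blocks of length $n=\lfloor T/S\rfloor$. On these blocks let $f_t(x)=\pm e_1^\top x$ with independent uniform signs, and afterwards let $f_t=0$. Let $Z$ be the regret against the best action of each block. The algorithm's cost has mean zero and second moment at most $Sn$. So Khintchine's inequality gives $\E Z\ge S\sqrt{n/2}$, and also $\E Z^2\le2Sn+2S^2n\le4S^2n$. By the Paley--Zygmund inequality, $Z\ge\frac12\E Z\ge\sqrt{ST}/4$ with probability at least $1/32$.

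\emph{A testing bound.} Let $d'=d-1$ and let $\omega$ be uniform on $\{\pm1\}^{d'}$. Write $\langle\omega,v\rangle=\omega^\top v/d'$. Suppose an adaptive experiment makes at most $n$ observations with $N(0,R^2)$ noise, and outputs $v$ with $\|v\|_\infty\le1$. Suppose also that flipping one sign of $\omega$ changes the mean of each observation by at most $\tau$, where $\tau\sqrt n\le R/4$.

By the chain rule for relative entropy and Pinsker's inequality, a flip changes the law of $v$ by at most $\tau\sqrt n/(2R)\le1/8$ in total variation. Hence $\E[\omega_iv_i]\ge-1/8$ for each $i$, and $\E\langle\omega,v\rangle\ge-1/8$. Since $\langle\omega,v\rangle\le1$,
\begin{equation}\label{eq:test}
\mathbb P\big(\langle\omega,v\rangle>-1/4\big)\ge1/10 .
\end{equation}
In the next two instances, actions are described by $0\le s\le1$ and $\|v\|_\infty\le1$, and every cost is $-s$. We bound $\Reg_1(T)$, which is at most $\Reg_S(T)$.

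\emph{Second term.} Let $\X$ be the box of points $(s,v/\sqrt{d'})$, with the constraint
\[
2\bar\Delta s+\epsilon\langle\omega,v\rangle\le\bar\Delta,\qquad \epsilon=\min\{\bar\Delta,\ d'R/(8\sqrt T)\}.
\]
Here $\Delta^s=\bar\Delta$, and the best safe action has $s=(\bar\Delta+\epsilon)/(2\bar\Delta)$. Apply \eqref{eq:test} to the average of $v_1,\dots,v_T$, with $\tau=2\epsilon/d'$. On that event, if all actions are safe, the average of $s_t$ is at most $(\bar\Delta+\epsilon/4)/(2\bar\Delta)$. The regret is then at least $3\epsilon T/(8\bar\Delta)$.

\emph{Third term.} Let $\X$ be the pyramid of points $(s,sv/\sqrt{d'})$. Let $a_1=4\bar\Delta(1,2\omega/\sqrt{d'})$ and $b=\Delta$, so that the constraint reads
\[
4\bar\Delta s\big(1+2\langle\omega,v\rangle\big)\le\Delta .
\]
Then $\|a_1\|\le9\bar\Delta$ and $\Delta^s=\Delta$. The action with $s=1$ and $v=-\omega$ is optimal and has safety gap $\Delta+4\bar\Delta$.

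Put $s_0=\Delta/(2\bar\Delta)\le1/2$. A safe action with $s>s_0$ must have $\langle\omega,v\rangle<-1/4$. For an action with $s\le s_0$, a flip changes the mean observation by at most $\tau=8\Delta/d'$.

Let $n=\min\{T,\lceil(d'R/(32\Delta))^2\rceil\}$. Run the algorithm until it first chooses $s_t>s_0$ with $t\le n$, and output $v_t$ without observing $y_t$. If there is no such step, output $0$. This experiment needs at most $n-1$ observations, and $\tau\sqrt{n-1}\le R/4$. On the event in \eqref{eq:test}, either an action is unsafe or $s_t\le1/2$ for all $t\le n$. In the latter case the regret is at least $n/2$, because no step has negative regret.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:react}]
Let $\X=\{(s,v):0\le s\le1,\ |v|\le1\}$ and $x^s=0$, with $N(0,1)$ noise. The constraint is $s+\theta v\le1/2$, where $\theta=\pm\epsilon$ and $\epsilon=T^{-1/3}/2$. After seeing $(s_t,v_t)$, the adversary chooses $f_t(s,v)=-s+c_tv$ with $c_t=\mathrm{sign}(v_t)$.

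The best safe action has total cost $-T/2-|\theta T+\sum_tc_t|$. A safe action at step $t$ costs at least $-1/2+|v_t|/2$. So a safe run satisfies
\[
\Reg_1(T)\ge\frac12\sum_t|v_t|+\Big|\theta T+\sum_tc_t\Big| .
\]
If such a run has regret below $\epsilon T=T^{2/3}/2$, then $\sum_t|v_t|<2\epsilon T$, and $-\sum_tc_t$ has the sign of $\theta$.

Consider the following test. It aborts just before any observation that would bring $\sum_t|v_t|$ above $2\epsilon T$, and otherwise reports the sign of $-\sum_tc_t$. The relative entropy between its laws under $\theta=\pm\epsilon$ is at most $2\epsilon^2\cdot2\epsilon T=1/2$. By Pinsker's inequality, its two success probabilities sum to at most $3/2$. It therefore fails with probability at least $1/4$ for one of the signs. Whenever it fails, the run is unsafe or has regret at least $T^{2/3}/2$.
\end{proof}

\end{document}
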